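# A SHORT PROOF OF THE SHAPIRO–BOTHA THEOREM ON ORTHOGONAL PROCRUSTES ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Botha bounded the optimal value of the orthogonal Procrustes problem for $m\ge2$ real $n\times k$ matrices by a dual function involving the $k$ largest eigenvalues of a symmetric matrix. They showed that this function is differentiable exactly where the $k$th and $(k+1)$th eigenvalues differ, and that a minimizer with such a gap yields globally optimal rotations. We give a short proof that assumes only the spectral theorem and elementary calculus. Keeping a known remainder term in Ky Fan's inequality traps the dual function, at any point with a gap, between an affine function and a quadratic one. No subdifferentials, envelope theorem or perturbation theory are needed.

**Key words.** orthogonal Procrustes problem, duality, sum of largest eigenvalues, eigenvalue gap, orthogonal projection

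**AMS subject classifications.** 15A18, 15A42, 90C46

## 1. Introduction

Let $A_1,\dots,A_m$, $m\ge2$, be real $n\times k$ matrices. The orthogonal Procrustes problem asks for orthogonal $k\times k$ matrices $Y_i$ that bring the products $A_iY_i$ as close together as possible in the least-squares sense. This amounts to maximizing

$$g(Y_1,\dots,Y_m)=\sum_{i<j}\operatorname{tr}Y_i^TA_i^TA_jY_j .$$

Ten Berge [11] bounded the maximum by a sum of singular values. Shapiro and Botha [10] introduced a family of bounds $l(X)$, defined in (1) below from the eigenvalues $\lambda_1\ge\dots\ge\lambda_{mk}$ of a matrix with variable diagonal blocks $X$. Their main result, [10, Theorem 3] and the conclusion drawn from it, has two parts. First, $l$ is differentiable precisely where $\lambda_k>\lambda_{k+1}$, with an explicit gradient. Second, if this gap is present at a minimizer of $l$, then the leading eigenvectors give a global maximizer of $g$. For the connection with semidefinite programming see Won, Zhou, and Lange [13].

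The proof in [10] rests on four outside results:

- Ky Fan's maximum principle [4];
- the description of all its maximizers;
- Danskin's theorem [2] on the subdifferential of a maximum;
- the differentiability of a convex function at a point with a unique subgradient [9, Theorem 25.1].

Differentiability of eigenvalue sums can also be obtained from analytic perturbation theory [5], from the subdifferential formula of Overton and Womersley [7], or from the calculus of spectral functions (Lewis [6], Drusvyatskiy and Paquette [3]). Brustad [1, §4] obtains differentiability along curves by proving that the extremal projection is unique and applying an envelope theorem.

The proof below invokes none of these results. We carry out the usual computation behind Ky Fan's inequality, but keep the nonnegative term that is ordinarily discarded at the end. Differentiability then follows by maximizing a quadratic polynomial in one real variable. The converse follows by comparing one diagonal entry of two projections.

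The inequality with this term kept, Lemma 1, is known. It is the curvature lemma of Vu and Lei [12, Lemma 4.2], and the computation we give is essentially that of Reiß and Wahl [8, Lemma 2.6 and (2.20)–(2.21)]. Both papers combine it with the Cauchy–Schwarz inequality to bound errors in principal component analysis, and [8, Proposition 2.2] is the closest precedent we know for estimate (6). Our contribution is to apply this device to the first-order remainder of $l$, which removes the nonsmooth analysis from the Shapiro–Botha theorem. The main result is Theorem 3 with its corollary. Theorems 1 and 2 are the other two theorems of [10], proved by condensed forms of the original arguments.

## 2. Upper bounds

We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|A\|^2=\langle A,A\rangle$. The variables $X$, $X_0$, $H$ range over the space of symmetric block diagonal matrices with $m$ blocks of order $k$. For an $mk\times mk$ matrix $R$, let $\operatorname{diag}_X(R)$ be the result of setting its off-diagonal blocks to zero.

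Let $S(X)$ be the symmetric matrix whose diagonal blocks are those of $X$ and whose off-diagonal blocks are $S_{ij}=A_i^TA_j$. Denote its eigenvalues by $\lambda_1(X)\ge\dots\ge\lambda_{mk}(X)$, and put

$$l(X)=\frac12\Big[m\sum_{i=1}^k\lambda_i(X)-\operatorname{tr}S(X)\Big],\qquad \delta(X)=\lambda_k(X)-\lambda_{k+1}(X).\tag{1}$$

By a *projection* we always mean an orthogonal projection matrix of order $mk$ and rank $k$. Each projection $R$ determines an affine function $l_R$, with constant gradient $G_R$:

$$l_R(X)=\tfrac12\langle S(X),\,mR-I_{mk}\rangle,\qquad G_R=\tfrac12\{m\operatorname{diag}_X(R)-I_{mk}\}.\tag{2}$$

Let $E=[e_1,\dots,e_k]$ consist of orthonormal eigenvectors of $S(X)$ for $\lambda_1(X),\dots,\lambda_k(X)$. We call such a matrix $E$, and also the projection $P=EE^T$, *leading at $X$*. Since $\langle S(X),P\rangle=\lambda_1(X)+\dots+\lambda_k(X)$, we have $l_P(X)=l(X)$.

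**LEMMA 1.** *If $P$ is leading at $X$, then every projection $R$ satisfies*

$$l(X)-l_R(X)\ \ge\ \frac m4\,\delta(X)\,\|P-R\|^2 .\tag{3}$$

*In particular, $l\ge l_R$ everywhere.*

*Proof.* Extend $e_1,\dots,e_k$ to an orthonormal basis with $S(X)e_i=\lambda_ie_i$, where $\lambda_i=\lambda_i(X)$. The numbers $r_i=e_i^TRe_i$ lie in $[0,1]$ and have sum $k$. As $\|P\|^2=\|R\|^2=k$,

$$\sum_{i>k}r_i=\sum_{i\le k}(1-r_i)=k-\langle P,R\rangle=\tfrac12\|P-R\|^2 .$$

Consequently

$$\langle S(X),P-R\rangle=\sum_{i\le k}\lambda_i(1-r_i)-\sum_{i>k}\lambda_ir_i\ \ge\ (\lambda_k-\lambda_{k+1})\cdot\tfrac12\|P-R\|^2 .$$

Multiplying by $m/2$ gives (3). $\square$

The values of $g$ occur among the functions $l_R$ as constants.

**THEOREM 1.** *For all orthogonal $Y_1,\dots,Y_m$ and all $X$, we have $g(Y_1,\dots,Y_m)\le l(X)$.*

*Proof.* Put $Y=(Y_1^T,\dots,Y_m^T)^T$. Since $Y^TY=mI_k$, the matrix $R=YY^T/m$ is a projection. The diagonal blocks of $mR-I_{mk}$ vanish and its other blocks are $Y_iY_j^T$. Thus (2) reads

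$$l_{YY^T/m}(X)=g(Y_1,\dots,Y_m),\tag{4}$$

and Lemma 1 applies. $\square$

The comparison with Ten Berge's bound comes next. It is not needed for the main result. For $i<j$, take singular value decompositions $S_{ij}=U_{ij}D_{ij}V_{ij}^T$, and let $d^*=\sum_{i<j}\operatorname{tr}D_{ij}$.

**THEOREM 2.** *Let $X^*$ have the blocks $X_i^*=-\sum_{j\ne i}(S_{ij}S_{ij}^T)^{1/2}$. Then $\inf l\le l(X^*)\le d^*$.*

*Proof.* For $i<j$, let $B_{ij}$ be the $mk\times k$ matrix with $i$th block $U_{ij}$, $j$th block $-V_{ij}$, and all other blocks zero. Comparing blocks gives

$$S(X^*)=-\sum_{i<j}B_{ij}D_{ij}B_{ij}^T .$$

This matrix has no positive eigenvalue and has trace $-2d^*$, so (1) gives $l(X^*)\le d^*$. $\square$

We turn to the main result.

**THEOREM 3.** *Let $E$ be leading at $X_0$, and let $\delta=\delta(X_0)$. Differentiability of $l$ at $X_0$ is equivalent to $\delta>0$. When $\delta>0$,*

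$$\nabla l(X_0)=\tfrac12\{m\operatorname{diag}_X(EE^T)-I_{mk}\},\tag{5}$$

*and for every $H$,*

$$0\ \le\ l(X_0+H)-l(X_0)-\langle\nabla l(X_0),H\rangle\ \le\ \frac{m}{4\delta}\|H\|^2 .\tag{6}$$

*Proof.* Put $P=EE^T$, and suppose first that $\delta>0$. Let $R$ be a leading projection at $X_0+H$, and set $t=\|R-P\|$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\begin{aligned}
0\le (l-l_P)(X_0+H)&=(l_R-l_P)(X_0+H)\\
&=\frac m2\langle H,R-P\rangle-\big[l(X_0)-l_R(X_0)\big]\\
&\le\frac m4\big(2\|H\|t-\delta t^2\big)\ \le\ \frac m{4\delta}\|H\|^2 .
\end{aligned}$$

Since $l_P(X_0+H)=l(X_0)+\langle G_P,H\rangle$, this proves differentiability, (5), and (6).

Now suppose that $\delta=0$. Let $e_{k+1}$ be a unit eigenvector for $\lambda_{k+1}(X_0)=\lambda_k(X_0)$ orthogonal to $e_1,\dots,e_k$. Choose a coordinate $s$ with $(e_k)_s\ne0$. The plane spanned by $e_k$ and $e_{k+1}$ contains a unit vector $v$ with $v_s=0$. Then $P'=P-e_ke_k^T+vv^T$ is also leading at $X_0$. It differs from $P$ in the diagonal entry $(s,s)$, so $G_{P'}\ne G_P$.

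By Lemma 1, both $l-l_P$ and $l-l_{P'}$ attain their minimum value $0$ at $X_0$. If $l$ were differentiable there, we would get $G_P=\nabla l(X_0)=G_{P'}$, a contradiction. $\square$

**COROLLARY.** *Suppose that $X_0$ minimizes $l$ and that $\lambda_k(X_0)>\lambda_{k+1}(X_0)$. Let $E=(E_1^T,\dots,E_m^T)^T$, with $k\times k$ blocks $E_i$, be leading at $X_0$. Then the matrices $Y_i=m^{1/2}E_i$ are orthogonal and maximize $g$ globally, and the maximum equals $l(X_0)$.*

*Proof.* The gradient (5) vanishes, which says that $Y_iY_i^T=I_k$ for each $i$. By (4), $g(Y_1,\dots,Y_m)=l_{EE^T}(X_0)=l(X_0)$. By Theorem 1, no value of $g$ is larger. $\square$

## 3. Numerical remarks

Estimate (6), which is not in [10], holds for increments of any size and so supplies a step length for minimizing $l$. Let $\delta=\delta(X)>0$ and $G=\nabla l(X)$. Taking $H=-(2\delta/m)G$ gives

$$l\Big(X-\frac{2\delta}{m}G\Big)\ \le\ l(X)-\frac{\delta}{m}\|G\|^2 .\tag{7}$$

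This concerns a single step. We make no claim about convergence of the iteration, since the gap may tend to zero.

Inequality (7) also gives an approximate form of the orthogonality in the corollary. Let $E$ be leading at a point $X$ with $\delta(X)>0$, and put $Y_i=m^{1/2}E_i$. The blocks of $G$ are $\frac12(Y_iY_i^T-I_k)$, and by Theorem 1 the left side of (7) is at least $\max g$. Therefore

$$\sum_{i=1}^m\|Y_iY_i^T-I_k\|^2\ \le\ \frac{4m}{\delta(X)}\big(l(X)-\max g\big).$$

Finally, the factor $1/4$ in (6) cannot be replaced by a smaller absolute constant. Take $(m,n,k)=(2,1,1)$, $A_1=A_2=1$, $X_0=0$, and $H=\operatorname{diag}(h,-h)$. Then $\delta=2$, the middle term of (6) is $\sqrt{1+h^2}-1$, and the right side is $h^2/2$. Their ratio tends to $1$ as $h\to0$.
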